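\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathscr{D}}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{From Duality to Splitting: A Short Proof of the Wedge Product Formula for ReLU Network Weights via Conformal Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pilanci proved that training a two-layer ReLU network with $\ell_1$ regularization is equivalent to a Lasso problem over wedge products of the data. We give a half-page proof that uses only elementary linear algebra. A neuron that is not already a wedge product splits, by an explicit formula, into two neurons that are each orthogonal to more samples or coordinate vectors. The split preserves the training outputs and the total $\ell_1$ norm, and repeating it proves the theorem. The argument needs no duality, no enumeration of activation patterns, and no assumption on the loss or on the rank of the data. It also gives the formulas for hidden layers of deep networks, and the approximation theorem for weight decay with $1-\epsilon$ improved to $1-\epsilon^2/2$.
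\end{abstract}

\section{Introduction}

The hidden weights of a ReLU network range over a continuum, yet a finite list of directions can suffice to train it to global optimality. Pilanci \cite{P} identified such a list for $\ell_1$ regularization in dimension $d$. It consists of the Hodge duals of wedge products of $d-1$ vectors, each a training sample or a coordinate vector. Training then becomes a Lasso problem whose features are signed volumes. This is the main theorem of that paper \cite[Theorem 4]{P}, and its Theorems 5--7 are the counterparts for weight decay and for deep networks. Here we derive the theorem from a property of one neuron at a time, which holds whether or not the network is optimal.

\subsection{Prior work}

Convex formulations of infinitely wide networks were developed in \cite{Bengio,Bach}, and Pilanci and Ergen \cite{PE} obtained a finite convex program through semi-infinite duality. The proof in \cite{P} starts from their strong duality theorem. It reduces to data of full rank and divides the dual constraint according to activation patterns. It then lifts each piece to a polytope in $\R^{2d}$, determines the extreme points, and dualizes a second time. Weight decay requires a separate argument with polyhedral approximations and Weyl's facet lemma. Later papers use the theorem for randomized algorithms \cite{WKCSP} and develop versions for other activations and architectures \cite{Mirrors,ZP}. We are not aware of an earlier proof that avoids duality.

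The ingredients of our proof are classical. Lemma \ref{lem:split} is Rockafellar's theorem that a vector in a subspace is a conformal sum of vectors of minimal support \cite[Theorem 1]{Rock}, stated for the column space of a matrix. It is a close relative of Minkowski's theorem on polyhedral cones. We prove it in full by the usual induction on the support (compare \cite[Section 3.1]{MR}), with the inductive step written as a single formula. The additivity of ReLU on weights with a common sign pattern is also well known. It is used in \cite{PE,DB,NN} to \emph{merge} neurons, and we use it in the opposite direction.

The rescaling that turns squared norms into an $\ell_1$ penalty appears in \cite{NTS,Sav}. For the extensions we also borrow the device of moving spline knots to data points \cite{MvdG,Sav} and Carath\'eodory's reduction, as used in \cite{Rosset}. Our contribution is the observation that a conformal decomposition with respect to the augmented data replaces the whole dual analysis, together with the sharper bounds that follow.

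\subsection{Summary of results}

\noindent\textbf{The exact Lasso formulation:}
Theorem \ref{thm:l1} is \cite[Theorem 4]{P} for an arbitrary data matrix and an arbitrary loss. Its entire proof, including that of the one lemma it needs, is Section \ref{sec:main}. No outside result is invoked.

\medskip
\noindent\textbf{Weight decay and depth:}
The same lemma and one inner product give Theorem \ref{thm:l2}, which strengthens \cite[Theorem 5]{P}, with or without biases. Applying the lemma layer by layer gives Theorems \ref{thm:deep1} and \ref{thm:deep2}, which correspond to \cite[Theorems 6 and 7]{P}. The printed statements of those two results need some qualifications, which we explain after each theorem.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. Positive parts, absolute values and signs act entrywise, with $\sign(0)=0$. The all-ones vector is $\mathbf 1$, the coordinate vectors of $\R^d$ are $e_1,\dots,e_d$, and $\|z\|_0$ counts the nonzero entries of $z$. Throughout, $p\in\{1,2\}$ and $\lambda>0$.

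\section{Setting and Methodology}

\subsection{Preliminaries}

Let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $\ell(\cdot,y):\R^n\to\R$ be any loss function. A two-layer network with $m$ neurons and its penalty are
\[
f_\theta(x)=t+\sum_{j=1}^m a_j(x^Tw_j+b_j)_+,
\qquad
R_p(\theta)=\frac12\sum_{j=1}^m\big(\|w_j\|_p^2+a_j^2\big).
\]
The network is \emph{bias-free} if $t$ and all $b_j$ are fixed at zero. With $f_\theta(X)\in\R^n$ denoting the training outputs, the training problem is
\begin{equation}\label{eq:train}
p^*=\inf_\theta\ \ell(f_\theta(X),y)+\lambda R_p(\theta).
\end{equation}
The factor $\frac12$ is the normalization that matches the dual and Lasso problems in \cite{P}. If it is omitted, as in the objective printed there, the Lasso parameter becomes $2\lambda$.

The \emph{augmented matrix} $\tilde X$ has rows $x_1,\dots,x_n,e_1,\dots,e_d$. It always has rank $d$.

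\subsection{Wedge products}

The generalized cross product $q=\star(u_1\wedge\dots\wedge u_{d-1})$ of $u_1,\dots,u_{d-1}\in\R^d$ is the vector defined by
\[
x^Tq=\det[x,u_1,\dots,u_{d-1}]\qquad\text{for all }x\in\R^d.
\]
For $d=1$ this means $q=1$. If the $u_k$ are linearly independent, then $q$ spans the line orthogonal to them. Up to sign, the entries of $q$ are the coordinates of $u_1\wedge\dots\wedge u_{d-1}$, so the two have the same $p$-norm.

For a matrix $A$ with $d$ columns, let $\V_p(A)$ be the finite list of vectors $\pm q/\|q\|_p$, where $q$ runs over the cross products of $d-1$ linearly independent rows of $A$. Both orientations are included, as in the proof in \cite{P}, and repetitions in the list are harmless. A vector $v\in\V_p(A)$ gives the wedge product feature
\begin{equation}\label{eq:feature}
(x^Tv)_+=\frac{(\pm\,x\wedge u_1\wedge\dots\wedge u_{d-1})_+}{\|u_1\wedge\dots\wedge u_{d-1}\|_p},
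\end{equation}
where a wedge product of $d$ vectors is identified with their determinant, that is, their signed volume.

\subsection{Splitting a neuron}

Given $A$, we say that $v$ \emph{conforms} to $w$ if every nonzero entry of $Av$ has the same sign as the corresponding entry of $Aw$. This relation is transitive.

\begin{lemma}[Conformal splitting, after Rockafellar]\label{lem:split}
Let $A$ have $d$ columns and rank $d$. Every $w\in\R^d$ is a finite sum $w=\sum_k c_kv_k$ with $c_k>0$, where each $v_k\in\V_p(A)$ conforms to $w$. Consequently,
\begin{equation}\label{eq:add}
(Aw)_+=\sum_k c_k(Av_k)_+
\qquad\text{and}\qquad
|Aw|=\sum_k c_k|Av_k|.
\end{equation}
\end{lemma}

For $A=\tilde X$, the first identity preserves the output of a neuron and the second preserves its $\ell_1$ norm. For example, take the single sample $x_1=(1,-1)$ and split $w=(3,1)$ as $(2,0)+(1,1)$. The pieces are orthogonal to $e_2$ and to $x_1$, respectively. The outputs on $x_1$ add as $2=2+0$, and the $\ell_1$ norms add as $4=2+2$.

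\section{Theoretical Results}

\subsection{Two-layer networks}

\subsubsection{$\ell_1$ regularization - neurons without biases}

\begin{theorem}\label{thm:l1}
Let $p=1$ and let the network be bias-free. Let $K$ be the matrix with columns $(Xv)_+$, $v\in\V_1(\tilde X)$, whose entries are the features \eqref{eq:feature} at the samples. Suppose that $z^*$ solves
\begin{equation}\label{eq:lasso}
\min_z\ \ell(Kz,y)+\lambda\|z\|_1
\end{equation}
and that $m\ge\|z^*\|_0$. Then \eqref{eq:train} and \eqref{eq:lasso} have the same optimal value. An optimal network is
\[
f(x)=\sum_{v\in\V_1(\tilde X)}z^*_v\,(x^Tv)_+,
\]
with hidden weights $|z_v^*|^{1/2}v$ and output weights $\sign(z^*_v)|z_v^*|^{1/2}$. In particular, each of its hidden weights is a multiple of the cross product of $d-1$ rows of $\tilde X$.
\end{theorem}

The proof is in Section \ref{sec:main}.

\begin{remark}
A solution $z^*$ exists whenever the loss is continuous and bounded below. By Lemma \ref{lem:prune}, applied to the vectors $\sign(z_v^*)(Xv)_+$, it can be chosen with $\|z^*\|_0\le n$. Thus $m\ge n$ is always enough. Convexity of the loss serves only to make \eqref{eq:lasso} a convex problem.
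\end{remark}

\subsubsection{$\ell_2$ regularization - neurons with or without biases}

\begin{definition}[Maximum chamber diameter \cite{P}]
$\D(A)$ is the supremum of $\|u-u'\|_2$ over Euclidean unit vectors $u,u'$ with $\sign(Au)=\sign(Au')$.
\end{definition}

For bias-free networks, let $K$ have columns $(Xv)_+$ with $v\in\V_2(X)$, and fix $t=0$. For networks with biases, put $X_i=X-\mathbf 1x_i^T$, let $K$ have columns $(X_iv)_+$ with $i\in[n]$ and $v\in\V_2(X_i)$, and let $t$ be free. The features are positive parts of signed distances, to the span of $d-1$ samples in the first case and to the affine hull of $d$ samples in the second. Set
\begin{equation}\label{eq:lasso2}
\hat p_\lambda=\inf_{z,t}\ \ell(Kz+t\mathbf 1,y)+\lambda\|z\|_1 .
\end{equation}

\begin{theorem}\label{thm:l2}
Let $p=2$, $\ell\ge0$, $0<\epsilon<\sqrt2$ and $\rho=1-\epsilon^2/2$. Assume $\D(X)\le\epsilon$ in the bias-free case, and $\D(X_i)\le\epsilon$ for all $i\in[n]$ in the case with biases. Suppose that $(z^*,t^*)$ solves \eqref{eq:lasso2} and that $m\ge\|z^*\|_0$. Then the network that combines the features with coefficients $z^*$ and intercept $t^*$ attains the cost $\hat p_\lambda$ in \eqref{eq:train}, and
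\[
\hat p_{\rho\lambda}\le p^*\le\hat p_\lambda\le\rho^{-1}p^*.
\]
If $R^*$ is the penalty of an optimal network, then also $\hat p_\lambda\le p^*+(\rho^{-1}-1)\lambda R^*$.
\end{theorem}

\begin{remark}
Theorem 5 of \cite{P} states these bounds for $\epsilon<1$ with $1-\epsilon$ in place of $\rho$. It follows because $\rho\ge1-\epsilon$ and $\hat p_\lambda$ is nondecreasing in $\lambda$. The intercept is not displayed in that statement, but it corresponds to the zero-sum dual constraint in its proof.
\end{remark}

\subsection{Deep neural networks}

Let $W^{(l)}\in\R^{m_l\times m_{l-1}}$ for $l\in[L]$, with $m_0=d$. The inputs to the layers are $X^{(1)}=X$ and $X^{(l+1)}=(X^{(l)}W^{(l)T})_+$, and the training output is $X^{(L)}W^{(L)T}$. Neuron $j$ of a hidden layer $l<L$ has incoming weight $w_j$, the $j$-th row of $W^{(l)}$, and outgoing weight $a_j$, the $j$-th column of $W^{(l+1)}$.

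\subsubsection{$\ell_1$ regularization}

As in \cite{P}, let $L$ be even, and let the penalty be the sum of $\frac12(\|w_j\|_1^2+\|a_j\|_1^2)$ over all neurons in odd layers.

\begin{theorem}\label{thm:deep1}
Suppose that $m_l\ge n\,m_{l+1}$ for every odd $l$. For every network there is another with the same widths, the same training output and no larger penalty, in which each row of $W^{(l)}$, for $l$ odd, is a multiple of a vector in $\V_1(\tilde X^{(l)})$. In particular, if an optimal network exists, then one of this form exists.
\end{theorem}

\begin{remark}
Theorem 6 of \cite{P} leaves the width requirement and the augmentation implicit. Neither can be dropped, even for $L=2$, squared loss, $y=(1,1)$ and small $\lambda$. If $X=I_2$ and $m_1=1$, the weight $(1,1)$ fits both samples, while every cross product vanishes on one of them. If the samples are $(1,1)$ and $(1,-1)$, the weight $e_1$ fits them with penalty $1$, while cross products of the samples alone need penalty $2$.
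\end{remark}

\subsubsection{$\ell_2$ regularization}

\begin{theorem}\label{thm:deep2}
Let $0<\epsilon<\sqrt2$ and $\rho=1-\epsilon^2/2$. Take any network and consider $l=1,\dots,L-1$ in turn. Provided that the current input matrix satisfies $\D(X^{(l)})\le\epsilon$, layer $l$ can be replaced by a possibly wider layer whose incoming weights are multiples of vectors in $\V_2(X^{(l)})$. The final network has the same training output, and $\sum_l\|W^{(l)}\|_F^2$ grows by a factor of at most $\rho^{-2}$.
\end{theorem}

\begin{remark}
For $\epsilon<1$ we have $\rho^{-2}\le1/(1-\epsilon)$, which improves the factor $2/(1-\epsilon)$ of \cite[Theorem 7]{P}. That statement also lists the output layer, which we exclude. The formula cannot hold there in general, since a cross product of activation vectors outputs zero on the corresponding samples.

The diameter hypothesis, taken from \cite{P}, is very restrictive beyond the first layer. For $l\ge2$ the matrix $X^{(l)}$ is nonnegative, so all positive vectors share a sign pattern, and $\D(X^{(l)})\ge\sqrt2$ once it has two columns. However, Theorems \ref{thm:l2} and \ref{thm:deep2} also hold, with the same proofs, under condition (b) of Lemma \ref{lem:cost}. Every matrix of full column rank satisfies that condition for some $\rho>0$.
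\end{remark}

\section{Discussion}

Both $(Xw)_+$ and $\|w\|_1$ are additive along conformal sums, and splitting can continue until only cross products remain. This is why wedge products appear. The Euclidean norm is only approximately additive, and its defect is the cosine of an angle, which accounts for the quadratic error in Theorem \ref{thm:l2}.

\medskip
\noindent\textbf{Non-optimal networks:}
The proof is constructive. For $p=1$ it converts any two-layer network, such as one found by gradient descent, into a possibly wider network of wedge product neurons with the same training outputs and no larger penalty. Predictions away from the samples may change.

\medskip
\noindent\textbf{Scope:}
The dictionary is that of \cite{P}, so its size is still exponential in $d$. We have not treated the planar bound under angular dispersion or the special three-layer dictionaries in the appendix of that paper.

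\section{Appendix - Mathematical Proofs}

\subsection{Proof of Theorem \ref{thm:l1}}\label{sec:main}

Take any network $\theta$, and apply Lemma \ref{lem:split} with $A=\tilde X$ to each weight $w_j$. Collect the coefficients in a vector $c^{(j)}\ge0$ indexed by $\V_1(\tilde X)$. Read the first identity of \eqref{eq:add} on the rows $x_1,\dots,x_n$, and sum the second over the rows $e_1,\dots,e_d$. This gives
\[
(Xw_j)_+=Kc^{(j)},\qquad \|w_j\|_1=\|c^{(j)}\|_1 .
\]
Hence $z=\sum_ja_jc^{(j)}$ satisfies
\[
Kz=f_\theta(X),\qquad \|z\|_1\le\sum_j|a_j|\,\|w_j\|_1\le R_1(\theta).
\]
So no network costs less than the value of \eqref{eq:lasso}. The network in the statement has $\|z^*\|_0\le m$ nonzero neurons, training output $Kz^*$ and penalty $\|z^*\|_1$, so it attains that value. \qed

\begin{proof}[Proof of Lemma \ref{lem:split}]
We induct on the size of $S=\{i:(Aw)_i\ne0\}$. If $S$ is empty, then $w=0$ is the empty sum. Otherwise consider the subspace $U=\{u:(Au)_i=0\text{ for all }i\notin S\}$, which contains $w$.

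If $U=\R w$, the rows outside $S$ have rank $d-1$, and the cross product of $d-1$ independent ones spans $U$. So $w$ is itself a positive multiple of a vector in $\V_p(A)$.

If not, choose $u\in U\setminus\R w$. Let $\alpha$ and $\beta$ be the smallest and largest of the ratios $r_i=(Au)_i/(Aw)_i$, $i\in S$. Then $\alpha<\beta$, since otherwise $A(u-\alpha w)=0$ and so $u=\alpha w$. Write
\[
w=w'+w'',\qquad w'=\frac{u-\alpha w}{\beta-\alpha},\qquad w''=\frac{\beta w-u}{\beta-\alpha}.
\]
Both $Aw'$ and $Aw''$ vanish outside $S$, and for $i\in S$,
\[
(Aw')_i=\frac{r_i-\alpha}{\beta-\alpha}\,(Aw)_i,
\qquad
(Aw'')_i=\frac{\beta-r_i}{\beta-\alpha}\,(Aw)_i .
\]
Both fractions are nonnegative, and each is zero for some $i\in S$. So $w'$ and $w''$ conform to $w$, and the induction hypothesis applies to each. Adding their decompositions gives one for $w$.

Finally, \eqref{eq:add} holds because no coordinate of $Aw=\sum_kc_kAv_k$ has summands of opposite signs.
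\end{proof}

\subsection{Proof of Theorem \ref{thm:l2}}

\begin{lemma}[Euclidean cost of splitting]\label{lem:cost}
Let $A$ have $d$ columns, and assume one of the following:
\begin{itemize}
\item[(a)] $\D(A)\le\epsilon<\sqrt2$ and $\rho=1-\epsilon^2/2$;
\item[(b)] $\rho C\|u\|_2\le\|Au\|_1\le C\|u\|_2$ for all $u$, where $\rho,C>0$.
\end{itemize}
Then $A$ has rank $d$, and the decomposition in Lemma \ref{lem:split} with $p=2$ satisfies $\rho\sum_kc_k\le\|w\|_2$.
\end{lemma}

\begin{proof}
(a) A unit vector $u\in\ker A$ would have the same sign pattern as $-u$, forcing $\D(A)=2$. So $A$ has rank $d$. By scaling, assume $\|w\|_2=1$. Since $v_k$ conforms to $w$, we have $\sign(A(v_k+\delta w))=\sign(Aw)$ for every $\delta>0$. Normalizing $v_k+\delta w$ and letting $\delta\to0$ gives $\|v_k-w\|_2\le\epsilon$, that is, $w^Tv_k\ge\rho$. Therefore
\[
1=w^Tw=\sum_kc_k\,w^Tv_k\ge\rho\sum_kc_k .
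\]
(b) The lower bound gives rank $d$. By \eqref{eq:add}, $\rho C\sum_kc_k\le\sum_kc_k\|Av_k\|_1=\|Aw\|_1\le C\|w\|_2$.
\end{proof}

We claim that every neuron satisfies
\begin{equation}\label{eq:neuron}
(Xw+b\mathbf 1)_+=Kc+\gamma\mathbf 1
\quad\text{for some $c$ and $\gamma$ with}\quad \rho\|c\|_1\le\|w\|_2,
\end{equation}
where $b=\gamma=0$ in the bias-free case. That case is Lemmas \ref{lem:split} and \ref{lem:cost} with $A=X$.

With biases, consider $g(s)=(Xw-s\mathbf 1)_+$ and the knots $s_i=x_i^Tw$, at which $g(s_i)=(X_iw)_+$. The function $g$ is affine between consecutive knots and zero to the right of the last one. To the left of the first knot, it differs from its value at that knot by a multiple of $\mathbf 1$. Hence $g(-b)$ is a convex combination of the vectors $(X_iw)_+$ plus a multiple of $\mathbf 1$. Applying the two lemmas to $w$ with each $A=X_i$ proves \eqref{eq:neuron}.

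Now take any network $\theta$, with cost $F(\theta)$ in \eqref{eq:train}. Multiply \eqref{eq:neuron} by $a_j$ and sum over the neurons. This gives $z$ and $t'$ with
\[
Kz+t'\mathbf 1=f_\theta(X),\qquad \rho\|z\|_1\le\sum_j|a_j|\,\|w_j\|_2\le R_2(\theta).
\]
Using $\ell\ge0$ in the last step, we obtain
\[
\hat p_{\rho\lambda}\le F(\theta),
\qquad
\hat p_\lambda\le F(\theta)+(\rho^{-1}-1)\lambda R_2(\theta)\le\rho^{-1}F(\theta).
\]
Taking the infimum over $\theta$, or an optimal $\theta$, gives every claimed inequality except $p^*\le\hat p_\lambda$.

For that one, note that each column of $K$ is the output of a neuron with a unit weight $v$ and bias $0$ or $-x_i^Tv$. If its coefficient in $z^*$ is $\zeta\ne0$, scale the weight and bias by $|\zeta|^{1/2}$ and use the output weight $\sign(\zeta)|\zeta|^{1/2}$. With intercept $t^*$, this network has output $Kz^*+t^*\mathbf 1$ and penalty $\|z^*\|_1$, so it costs $\hat p_\lambda$. \qed

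\begin{remark}
For $p=1$, the same argument with the augmented matrices $\tilde X_i$ has $\rho=1$ and needs no diameter hypothesis. It gives an exact Lasso formulation with biases in every dimension. For $d=1$ this is \cite[Theorem 1]{P}.
\end{remark}

\subsection{Proofs for deep neural networks}

On the training data, hidden layer $l$ affects the later layers only through the matrix
\[
Y=\sum_j(X^{(l)}w_j)_+\,a_j^T\in\R^{n\times m_{l+1}}.
\]

\begin{proof}[Proof of Theorem \ref{thm:deep1}]
Fix an odd $l$ and discard the neurons with $a_j=0$. Split each remaining $w_j$ as in Section \ref{sec:main}, with $A=\tilde X^{(l)}$, and normalize $a_j$. This gives
\[
Y=\sum_kt_k\,(X^{(l)}v_k)_+\,g_k^T,\qquad \sum_kt_k=\sum_j\|w_j\|_1\|a_j\|_1,
\]
with $t_k>0$, $v_k\in\V_1(\tilde X^{(l)})$ and $\|g_k\|_1=1$. By Lemma \ref{lem:prune} we can reduce to at most $n\,m_{l+1}\le m_l$ terms without increasing $\sum_kt_k$. Use neurons with incoming weights $\sqrt{t_k}\,v_k$ and outgoing weights $\sqrt{t_k}\,g_k$, and pad the layer with zero neurons. Their penalty is $\sum_kt_k\le\frac12\sum_j(\|w_j\|_1^2+\|a_j\|_1^2)$. Since $Y$ is unchanged, so are the training output and the inputs to all odd layers. We may therefore do this for each odd $l$ independently.
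\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep2}]
Consider a neuron $(w,a)$ of layer $l$ with $w\ne0$. Write $w=\sum_kc_kv_k$ by Lemma \ref{lem:split} with $A=X^{(l)}$, and put $s=\sum_kc_k$. By Lemma \ref{lem:cost}, $s\le\|w\|_2/\rho$. Replace the neuron by the neurons
\[
\big(\sqrt{sc_k}\;v_k,\ \sqrt{c_k/s}\;a\big).
\]
By \eqref{eq:add}, $Y$ is unchanged. The squared incoming norms sum to $s^2\le\rho^{-2}\|w\|_2^2$, and the squared outgoing norms sum to $\|a\|_2^2$. Processing layer $l$ thus multiplies $\|W^{(l)}\|_F^2$ by at most $\rho^{-2}$ and preserves the Frobenius norms of all other weight matrices. Later steps change neither $W^{(l)}$ nor $X^{(l)}$, and the theorem follows.
\end{proof}

\subsection{An additional lemma}

\begin{lemma}[Carath\'eodory's reduction]\label{lem:prune}
A sum $\sum_kt_kM_k$ with $t_k>0$ in a real vector space of dimension $D$ can be rewritten as a positive combination of at most $D$ of the $M_k$ without increasing $\sum_kt_k$.
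\end{lemma}

\begin{proof}
If there are more than $D$ terms, choose $h\ne0$ with $\sum_kh_kM_k=0$. Replacing $h$ by $-h$ if necessary, assume $\sum_kh_k\ge0$, so that some $h_k$ is positive. Replace each $t_k$ by $t_k-\tau h_k$, where $\tau=\min\{t_k/h_k:h_k>0\}$. The vector $\sum_kt_kM_k$ is unchanged. The coefficients stay nonnegative, their sum does not increase, and at least one becomes zero. Delete the zero terms and repeat.
\end{proof}

\end{document}
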